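\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{Assumption}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tran}{^{\mathsf T}}

\title{Dimension-Free Acceleration of a Primal-Dual Parallel Method\\ for Constrained Composite Convex Programs over a Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies convex programs over an $n$-dimensional box in which the objective and each of the $m$ constraints is a smooth function plus a separable non-smooth function. The primal-dual method of Yu and Neely (2017) updates all coordinates in parallel, but its $O(1/\epsilon)$ bound grows with $n$. If smoothness is measured in the maximum norm, so as to remove $n$, a known lower bound rules out acceleration even when $m=0$. We show that this obstruction disappears when the Hessians are Lipschitz, and that gradients alone suffice to exploit this. A new parallel method finds an $\epsilon$-approximate solution with $O(1/\sqrt\epsilon)$ gradient evaluations and $O(1/\epsilon)$ coordinatewise iterations. Both bounds are independent of $n$ and depend only logarithmically on $m$ and on the Lagrange multipliers. For $\nu$-H\"older Hessians, $O(\epsilon^{-1/(1+\nu)})$ gradient evaluations suffice, and this is optimal for deterministic methods up to logarithmic factors for every $\nu\in[0,1]$. The method learns one diagonal metric per constraint and mixes these metrics through multiplicative virtual queues. Grothendieck's inequality bounds the size of each metric.
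\end{abstract}

\noindent\textbf{Key words.} constrained convex programs, parallel methods, acceleration, maximum norm, Grothendieck's inequality

\smallskip
\noindent\textbf{AMS subject classifications.} 90C25, 90C30, 90C60

\section{Introduction}

Call a function separable if it is a sum of functions of single coordinates. For integers $n\ge1$ and $m\ge0$, this paper concerns the program
\begin{align}
\min\quad & F(x)=G_0(x)=g_0(x)+\tilde g_0(x) \label{eq:obj}\\
\text{s.t.}\quad & G_k(x)=g_k(x)+\tilde g_k(x)\le0,\quad k\in\{1,\dots,m\},\\
& x\in\X=[-\tfrac12,\tfrac12]^n. \label{eq:box}
\end{align}
Each $g_k$ is convex and differentiable, and may couple all coordinates. Each $\tilde g_k(x)=\sum_i\tilde g_{ki}(x_i)$ is convex, continuous and explicitly known. Any bounded box can be brought to the form \eqref{eq:box} by shifting and rescaling coordinates.

The norm suited to a box is $\|\cdot\|_\infty$, in which $\X$ has diameter $1$. Gradients are then measured in $\|\cdot\|_1$, and matrices in
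\[
\|B\|=\max\{u\tran Bv:\ \|u\|_\infty\le1,\ \|v\|_\infty\le1\}.
\]

\begin{Assumption}[Basic assumptions]\label{as:basic}~
\begin{itemize}
\item The program is feasible. We write $x^*$ for an optimal solution and $F^*=F(x^*)$.
\item For some $L>0$, $\|\nabla g_k(x)-\nabla g_k(y)\|_1\le L\|x-y\|_\infty$ for all $k\ge0$ and $x,y\in\X$.
\item For $k\ge1$, each $\tilde g_{ki}$ is Lipschitz with modulus $l_{ki}$. For some $\beta$, we have $\|\nabla g_k(x)\|_1+\sum_il_{ki}\le\beta$ and $|G_k(x)|\le\beta$ for all $k\ge1$ and $x\in\X$.
\end{itemize}
\end{Assumption}

\begin{Assumption}[Continuity of the Hessians]\label{as:hess}
Either $\nu=0$ and $M=2L$, in which case nothing more is required, or $\nu\in(0,1]$, $M\ge0$, and every $g_k$ is twice continuously differentiable with
\[
\|\nabla^2g_k(x)-\nabla^2g_k(y)\|\le M\|x-y\|_\infty^\nu,\qquad x,y\in\X .
\]
\end{Assumption}

A point $x\in\X$ is an \emph{$\epsilon$-approximate solution} if $F(x)\le F^*+\epsilon$ and $G_k(x)\le\epsilon$ for all $k\ge1$. A \emph{gradient evaluation} returns the values and gradients of $g_0,\dots,g_m$ at one point of $\X$. A \emph{Lagrange multiplier vector} is a vector $\lambda^*\ge0$ such that $F+\sum_{k\ge1}\lambda_k^*G_k\ge F^*$ on $\X$.

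Let $\ell=1+\ln(m(1+\|\lambda^*\|_1))$, with $\ell=1$ if $m=0$. For $\epsilon\le L$, the algorithm of this paper finds an $\epsilon$-approximate solution with
\begin{equation}\label{eq:main}
O\Big(\sqrt{L\ell/\epsilon}+(M\ell/\epsilon)^{1/(1+\nu)}\Big)
\end{equation}
gradient evaluations. Its number of iterations is bounded by \eqref{eq:main} plus $O((\beta+L)\ell/\epsilon)$, and every iteration splits into independent scalar problems. The hidden constants are absolute, so the dimension $n$ does not appear. The algorithm uses neither Hessians nor $\lambda^*$, and a version of the bound holds when no multiplier vector exists. To our knowledge, \eqref{eq:main} is new for $\nu>0$ even in the case $m=0$.

\subsection{Example Problems}

\subsubsection{Convex Polynomial Programs}
Suppose the objective and the constraints are convex polynomials of fixed degree, scaled so that their absolute values on $\X$ are at most $1$. Quadratic programs with quadratic constraints, such as portfolio problems with several risk limits, are of this type. Then $\beta$, $L$ and $M$ are bounded by constants, with $\nu=1$. Corollary~\ref{cor:poly} shows that $O(\sqrt{\ln(2m/\epsilon)/\epsilon})$ gradient evaluations suffice for every feasible program of this kind, in any number of variables.

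\subsubsection{Log-Sum-Exp Functions}\label{sec:lse}
Geometric programs involve functions such as $g(x)=\ln\sum_ie^{ax_i}$. Its second and third derivatives are central moments under the softmax distribution, so one can take $L=a^2$, $M=8a^3$ and $\nu=1$. For $a=\ln n$ these are polylogarithmic in $n$. However, at the vertex whose only positive coordinate is the $i$th, $\partial_{ii}^2g\ge a^2/5$. Hence any fixed diagonal matrix that dominates $\nabla^2g$ throughout $\X$ has trace at least $na^2/5$. No fixed rescaling of the coordinates removes $n$ from a Euclidean bound.

\subsection{Euclidean Primal-Dual Methods}
Yu and Neely \cite{YN}, building on \cite{YN2}, linearize each $g_k$, keep each $\tilde g_k$, price the constraints by virtual queues, and add a proximal term $\alpha(t)\|x-x(t-1)\|_2^2$. Their update is parallel when the domain is a product set. After $t$ iterations the objective error is at most $\alpha^{\max}R^2/t$, where $R$ is the Euclidean diameter and $\alpha^{\max}$ depends on the Euclidean smoothness constants and on $\lambda^*$. On the box, $R^2=n$.

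Xu \cite{Xu} obtains nearly accelerated rates when there are few constraints. Zhang and Lan \cite{ZL} need $O(\sqrt{L_ER^2/\epsilon})$ gradient evaluations and $O(1/\epsilon)$ matrix-vector products for any $m$, where $L_E$ is a Euclidean smoothness constant of the Lagrangian. For a single function, the best constants satisfy $L\le L_ER^2$, and the ratio between the two sides can be $n$.

\subsection{Methods for the Maximum Norm}
For $m=0$, the conditional gradient method has the dimension-free bound $O(L/\epsilon)$ \cite{Jaggi}. Guzm\'an and Nemirovski \cite{GN} prove that, under Assumption~\ref{as:basic} alone and in high dimension, this cannot be improved by more than a logarithmic factor. Three lines of work come closest to the present paper.

First, Doikov and Nesterov \cite{DN1} obtain $O((M/\epsilon)^{1/(1+\nu)})$ iterations in any norm, and they treat functional constraints in \cite{DN2}. Each of these iterations evaluates Hessians and solves a non-separable quadratic subproblem. Lower bounds for such higher-order methods appear in \cite{CGM}.

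Second, accelerated versions of AdaGrad \cite{DHS} have error about $\tr(D)/t^2$ when one diagonal matrix $D$ dominates the Hessian on the whole domain \cite{ENV,Xie}. Section~\ref{sec:lse} shows that $\tr(D)$ can be of order $nL$. Constraints add a further difficulty. The $n$ functions $g_k(x)=x_k^2$ each have a diagonal majorant of trace $2$, but a common majorant has trace at least $2n$.

Third, Sherman's area convexity \cite{Sherman} solves \emph{linear} inequalities over a box in about $\beta\ln(m)/\epsilon$ parallel iterations. It is sharpened in \cite{JT} and extended to composite objectives in \cite{CGS}. A related coupled geometry is used for packing and covering programs in \cite{DK}. The coupling in all these works is bilinear. The case $\nu=0$ of the present result extends the dimension-free $O(1/\epsilon)$ iteration bound to nonlinear composite constraints.

\subsection{New Algorithm}
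For a vector $w\ge0$, write $|x|_w^2=\sum_iw_ix_i^2$. The algorithm keeps a weight vector $p_k\in\mathbb R^n_+$ for each function $G_k$. Its state consists of prices $q_1,\dots,q_m>0$, a separable convex function $H$, and an anchor point $c\in\X$. We always set $q_0=1$. The number $\ln(mq_k)$ plays the role of a virtual queue. Define
\begin{align}
\psi_k(x)&=2-\sum_{i=1}^np_{ki}\Big[(x_i+c_i)^2+\tfrac12-2c_i^2\Big],\label{eq:psi}\\
\mathcal P(q,H)&\in\argmin_{x\in\X}\Big\{H(x)+\sum_{k=0}^mq_k|x+c|_{p_k}^2\Big\},\label{eq:prox}
\end{align}
where ties are broken arbitrarily. Given separable convex functions $h_0,\dots,h_m$ and a point $u\in\X$, put $q_0[u]=1$ and
\begin{equation}\label{eq:trial}
q_k[u]=\frac{q_k}{1-h_k(u)}\quad(k\ge1),\qquad
H[u]=H+h_0+\sum_{k=1}^mq_k[u]\,\psi_k(u)\,h_k .
\end{equation}
Algorithm~\ref{alg:step} describes one iteration. Algorithm~\ref{alg:main} groups iterations into phases, during which the gradients are frozen, and groups phases into stages.

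\begin{algorithm}[ht]
\caption{One Iteration}\label{alg:step}
Given the state $(q,H,c)$, the weights $p_k$, the functions $h_k$ and an integer $\tau\ge3$:
\begin{itemize}
\item Compute the predictor $v=\mathcal P(q,H)$ and the iterate $x=\mathcal P(q[v],H[v])$.
\item Evaluating all right sides in the old state, set
\[
H\leftarrow H[x],\qquad
q_k\leftarrow q_k[x]\Big(1+\frac{|x-c|_{p_k}^2}{2\tau}\Big)\quad(k\ge1),\qquad
c\leftarrow c+\frac{x-c}{\tau}.
\]
\end{itemize}
\end{algorithm}

\begin{algorithm}[ht]
\caption{New Algorithm}\label{alg:main}
Let $\rho=\beta+6L$ if $m\ge1$ and $\rho=0$ if $m=0$. Let $x^{(-1)}=0$. In stage $j=0,1,2,\dots$, set
\[
T=2^j,\quad \Gamma=2L+28MT^{1-\nu},\quad \delta=\delta_j=\frac{768\,\Gamma}{T^2},\quad
\tau=\max\Big\{3,\Big\lceil\frac{16\rho}{\delta T}\Big\rceil\Big\},\quad\sigma=\delta\tau T .
\]
Let $t_0=0$ if $j=0$ and $t_0=T$ otherwise. Initialize $\bar x_{t_0}=x^{(j-1)}$, $c=0$, $H=0$, $w_k=0$ for $k\ge0$, and $q_k=1/m$, $r_k=0$ for $k\ge1$. In phase $t=t_0+1,\dots,8T$, do the following.
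\begin{enumerate}
\item Let $c_t$ be the current anchor. Make a gradient evaluation at $z_t=(1-\frac1t)\bar x_{t-1}+\frac1tc_t$ and form
\[
\hat G_{k,t}(x)=g_k(z_t)+\nabla g_k(z_t)\tran(x-z_t)+\tilde g_k(x),\qquad k\ge0 .
\]
\item Set $p_0=w_0/(4\Gamma)$. For $k\ge1$, set $r_{ki}\leftarrow\max\{r_{ki},\,l_{ki}+|\partial_ig_k(z_t)|\}$ for all $i$, and then $p_k=w_k/(4\Gamma)+r_k/(2\rho)$.
\item Run $\tau$ iterations of Algorithm~\ref{alg:step} with $h_k=\hat G_{k,t}/\sigma$. Let $x_t$ be the average of their iterates, and set $\bar x_t=(1-\frac1t)\bar x_{t-1}+\frac1tx_t$ and $\Delta_t=x_t-c_t$.
\item Make a gradient evaluation at $\bar x_t$. For each $k\ge0$, compute
\[
b_{k,t}=t\big[\nabla g_k(\bar x_t)-\nabla g_k(z_t)\big],\qquad e_{k,t}=b_{k,t}\tran\Delta_t,\qquad
\hat w_{ki}=\sqrt{w_{ki}^2+(b_{k,t})_i^2/16}\,.
\]
If $8(\|\hat w_k\|_1-\|w_k\|_1)\ge e_{k,t}$, set $w_k\leftarrow\hat w_k$. Otherwise leave $w_k$ unchanged.
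\end{enumerate}
The output of the stage is $x^{(j)}=\bar x_{8T}$.
\end{algorithm}

Up to a constant, $H$ always has the form $a\tran x+\sum_k\mu_k\tilde g_k(x)$ with $\mu\ge0$. Hence \eqref{eq:prox} splits into the $n$ problems
\[
\min_{|x_i|\le1/2}\Big\{\alpha_i(x_i+c_i)^2+a_ix_i+\sum_{k=0}^m\mu_k\tilde g_{ki}(x_i)\Big\},\qquad \alpha_i=\sum_{k=0}^mq_kp_{ki}.
\]
These are scalar problems of the same type as in \cite{YN}, and they have closed-form solutions when the $\tilde g_k$ are multiples of the $l_1$ norm. The rest of an iteration takes $O((m+1)n)$ operations.

The proximal weight in \cite{YN} also depends linearly on the prices, but it is one scalar and is forced to be non-decreasing. Here each coordinate has its own weight $\alpha_i$, which falls when the constraints that depend on that coordinate become cheap. The factor $\psi_k(u)$ in \eqref{eq:trial} compensates for these changes.

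Several ingredients are borrowed. The price-weighted quadratic is a dual form of Sherman's regularizer \cite{Sherman}, and the predictor is an extragradient step \cite{Nes07}. The points $z_t,\bar x_t$ follow Nesterov's acceleration \cite{Nes04}, and frozen gradients are used as in gradient sliding \cite{Lan,ZL}. The vector $\hat w_k$ is an AdaGrad update \cite{DHS}. The main new observation is that the points at which a stage evaluates gradients lie on a path of bounded $l_\infty$ length. A diagonal majorant of small trace therefore exists along this path, even if none exists on $\X$. The test in step 4 learns an adequate substitute for it, and the moving anchor pays for each function's linearization error in that function's own metric.

\section{Preliminaries and Basic Analysis}

Throughout this section Assumptions~\ref{as:basic} and~\ref{as:hess} hold and one stage is fixed. All the points $c,z_t,x_t,\bar x_t$ lie in $\X$, so $\|\Delta_t\|_\infty\le1$. Every phase index satisfies $t\ge T$.

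\subsection{Preliminaries}

\begin{Lem}\label{lm:growth}
Let $w\ge0$, let $\phi(x)-|x|_w^2$ be convex on $\X$, and let $v$ minimize $\phi$ on $\X$. Then $\phi(y)\ge\phi(v)+|y-v|_w^2$ for all $y\in\X$.
\end{Lem}
\begin{proof}
For $s\in(0,1)$, we have $\phi(v)\le\phi((1-s)v+sy)\le(1-s)\phi(v)+s\phi(y)-s(1-s)|y-v|_w^2$. Subtract $\phi(v)$, divide by $s$, and let $s\to0$.
\end{proof}

Grothendieck's inequality, with Krivine's bound on its constant (see \cite{Pisier}), states that there is $K_G<2$ such that
\[
\sum_{i,i'}E_{ii'}\langle u_i,v_{i'}\rangle\le K_G\|E\|
\]
for every real matrix $E$ and all vectors $u_i,v_{i'}$ in the unit ball of a real Hilbert space. We use the following standard consequence.

\begin{Lem}\label{lm:groth}
For every symmetric matrix $E$ there is a diagonal matrix $D\succeq0$ with $E\preceq D$ and $\tr D\le K_G\|E\|$.
\end{Lem}
\begin{proof}
The semidefinite program $\min\{\tr D: D\text{ diagonal},\ D\succeq0,\ D\succeq E\}$ is strictly feasible and attains its minimum. Its value therefore equals that of its dual, $\max\{\tr(EY):Y\succeq0,\ Y_{ii}\le1\}$. Every such $Y$ is the Gram matrix of vectors of length at most $1$, so Grothendieck's inequality applies.
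\end{proof}

\subsection{Properties of the Weight Vectors}

The next two lemmas apply to any initial sequence of phases of the stage.

\begin{Lem}\label{lm:majorant}
For each $k\ge0$ there are symmetric matrices $B_t$ and a positive definite diagonal matrix $D$ such that $\tr D\le\Gamma$ and, for every completed phase $t$,
\[
b_{k,t}=B_t\Delta_t,\qquad 0\preceq B_t\preceq D .
\]
\end{Lem}
\begin{proof}
Every point of the segment $[z_t,\bar x_t]$ is within $l_\infty$ distance $1/t$ of $\bar x_t$, because $\bar x_t-z_t=\Delta_t/t$. Every point of $[z_{t+1},\bar x_{t+1}]$ has the form $\bar x_t+(y-\bar x_t)/(t+1)$ with $y\in\X$. Hence
\begin{equation}\label{eq:close}
\|y-y'\|_\infty\le2/t\qquad\text{for all }y\in[z_t,\bar x_t],\ y'\in[z_{t+1},\bar x_{t+1}].
\end{equation}
If $\nu>0$, let $B_t=\int_0^1\nabla^2g_k(z_t+s(\bar x_t-z_t))\,ds$. Then
\begin{equation}\label{eq:B}
b_{k,t}=B_t\Delta_t,\qquad B_t\succeq0,\qquad\|B_t\|\le L,\qquad\|B_{t+1}-B_t\|\le M(2/t)^\nu\le2MT^{-\nu}.
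\end{equation}

Matrices satisfying \eqref{eq:B} also exist if $\nu=0$. For interior points $y,y'$ of $\X$, mollify $g_k$ and average the Hessian of the mollified function over $[y,y']$. This average lies in the compact set $\{B\succeq0:\|B\|\le L\}$. Letting the mollification radius tend to zero along a subsequence gives a matrix $B$ in that set with $\nabla g_k(y')-\nabla g_k(y)=B(y'-y)$. A second limit covers boundary points. The last inequality in \eqref{eq:B} holds because $M=2L$.

Apply Lemma~\ref{lm:groth} to $B_{t_0+1}$ and to each difference $B_{t+1}-B_t$, and add the resulting nonnegative diagonal matrices. Their sum dominates every $B_t$. There are at most $7T$ differences, so its trace is at most $K_G(L+14MT^{1-\nu})<\Gamma$. Adding a small multiple of the identity makes it positive definite.
\end{proof}

The matrix $D$ depends on the trajectory and is used only in the analysis.

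\begin{Lem}\label{lm:weights}
Let $w_k$ and $w_k^+$ denote the weight vector before and after step 4 of phase $t$.
\begin{enumerate}
\item For $k\ge0$, we have $0\le e_{k,t}\le16|\Delta_t|_{w_k}^2+8(\|w_k^+\|_1-\|w_k\|_1)$.
\item For $k\ge0$, we have $\|w_k^+\|_1\le2\Gamma$.
\item For $k\ge1$, we have $\|r_k\|_1\le\rho$ after every execution of step 2.
\end{enumerate}
\end{Lem}
\begin{proof}
Drop the indices $k$ and $t$. Let $a_i=\hat w_i-w_i\ge0$ and $a=\sum_ia_i$, so that
\begin{equation}\label{eq:ai}
b_i^2/16=a_i^2+2a_iw_i=a_i(\hat w_i+w_i).
\end{equation}
\begin{enumerate}
\item By Lemma~\ref{lm:majorant}, $e=\Delta\tran B\Delta\ge0$. If $\hat w$ is accepted, then $e\le8a$, as required. Otherwise $a<e/8$, and
\[
\frac e4\le\sum_i\frac{|b_i|}4|\Delta_i|
\overset{(a)}{\le}\sum_i\big(a_i+\sqrt{2a_iw_i}\big)|\Delta_i|
\overset{(b)}{\le}a+\sqrt{2a}\,|\Delta|_w
\le\frac e8+\frac{\sqrt e}2|\Delta|_w,
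\]
where (a) uses \eqref{eq:ai}, and (b) uses $\|\Delta\|_\infty\le1$ and the Cauchy--Schwarz inequality. Thus $e\le16|\Delta|_w^2$.

\item Let $D$ be given by Lemma~\ref{lm:majorant} and put $y=D^{-1}b$. Then
\[
b\tran D^{-1}b=y\tran B\Delta\le\sqrt{(y\tran By)\,e}\le\sqrt{(y\tran Dy)\,e}=\sqrt{(b\tran D^{-1}b)\,e},
\]
so $\sum_ib_i^2/D_{ii}\le e$. In a phase where $\hat w$ is accepted, \eqref{eq:ai} gives
\[
\sum_{i:\,\hat w_i>D_{ii}}a_i\le\sum_i\frac{b_i^2}{16D_{ii}}\le\frac e{16}\le\frac a2 .
\]
So at least half of every increase of $\|w\|_1$ comes from coordinates whose new value is at most $D_{ii}$. Over all phases, such increases of coordinate $i$ add up to at most $D_{ii}$. Hence $\|w^+\|_1\le2\tr D\le2\Gamma$.

\item The maximum of $|\partial_ig_k(z_t)|$ over $t$ is at most its first value plus the sum of the absolute increments of $\partial_ig_k(z_t)$. Summing over $i$ and using $\|z_{t+1}-z_t\|_\infty\le2/t$, as in \eqref{eq:close}, gives
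\[
\|r_k\|_1\le\beta+\sum_{t=t_0+1}^{8T-1}\frac{2L}t\le\beta+6L=\rho.\qedhere
\]
\end{enumerate}
\end{proof}

\begin{Cor}\label{cor:scaling}
The vectors $p_k$ are coordinatewise non-decreasing during the stage, and $\|p_k\|_1\le1$. In every iteration and for all $x,y\in\X$,
\begin{align}
1\le\psi_k(x)&\le2, & |\psi_k(x)-\psi_k(y)|&\le2|x-y|_{p_k} && (k\ge0),\label{eq:psibound}\\
|h_k(x)|&\le\tfrac18, & |h_k(x)-h_k(y)|&\le\tfrac18|x-y|_{p_k} && (k\ge1).\label{eq:hbound}
\end{align}
\end{Cor}
\begin{proof}
The vectors $w_k$ and $r_k$ never decrease, and $\|p_k\|_1\le1$ follows from parts 2 and 3 of Lemma~\ref{lm:weights}. The bracket in \eqref{eq:psi} can be written in two ways:
\begin{equation}\label{eq:bracket}
(x_i+c_i)^2+\tfrac12-2c_i^2=\tfrac12+2x_i^2-(x_i-c_i)^2 .
\end{equation}
The left side is at least $0$ and the right side is at most $1$. The derivative in $x_i$ has absolute value at most $2$, and $\sum_ip_{ki}|x_i-y_i|\le|x-y|_{p_k}$. This proves \eqref{eq:psibound}.

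For $k\ge1$, we have $|\hat G_{k,t}(x)|\le|G_k(z_t)|+\beta\le2\rho$ and
\[
|\hat G_{k,t}(x)-\hat G_{k,t}(y)|\le\sum_ir_{ki}|x_i-y_i|\le\sqrt\rho\,|x-y|_{r_k}\le\sqrt2\,\rho\,|x-y|_{p_k}.
\]
Since $\sigma\ge16\rho$, this proves \eqref{eq:hbound}.
\end{proof}

The bounds for phase $t$ involve only $z_t$ and earlier phases. It follows by induction that all steps are well defined, the prices stay positive, and $H$ stays convex.

\subsection{An Upper Bound of the Drift-Plus-Penalty Expression}

Associate with the current state the concave function $W$ and the Lyapunov function $\Phi$ given by
\begin{equation}\label{eq:W}
W(y)=\sum_{k=0}^mq_k\psi_k(y)-H(y),\qquad\Phi=\max_{y\in\X}W(y).
\end{equation}
By \eqref{eq:psi} and \eqref{eq:prox}, the maximum is attained at $\mathcal P(q,H)$.

\begin{Lem}\label{lm:dpp}
Consider an iteration that starts with anchor $c$ and produces the iterate $x$. If $\Phi$ and $\Phi^+$ are the values of the Lyapunov function before and after it, then
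\[
\Phi^+-\Phi+h_0(x)\le-\frac1\tau|x-c|_{p_0}^2 .
\]
\end{Lem}
\begin{proof}
For $u\in\X$, let $W_u$ be the function \eqref{eq:W} of the state $(q[u],H[u],c)$. Then $v$ maximizes $W$ and $x$ maximizes $W_v$. With $\pi_k=1/(1-h_k)$,
\begin{equation}\label{eq:Wu}
W_u(y)=W(y)-h_0(y)+\sum_{k=1}^mq_k\Big[(\pi_k(u)-1)\psi_k(y)-\pi_k(u)\psi_k(u)h_k(y)\Big].
\end{equation}
Because $\pi_k-1=\pi_kh_k$, the sum vanishes when $y=u$. In particular,
\begin{equation}\label{eq:diag}
W_x(x)=W(x)-h_0(x).
\end{equation}

By \eqref{eq:psibound} and \eqref{eq:hbound}, $\pi_k$ takes values in $[\frac89,\frac87]$. With respect to $|\cdot|_{p_k}$, it is Lipschitz with modulus $\frac8{49}$, and $\pi_k\psi_k$ is Lipschitz with modulus $\frac{16}7+\frac{16}{49}=\frac{128}{49}$. Fix $y\in\X$ and let $Z=[W_x(y)-W_v(y)]-[W_x(x)-W_v(x)]$. By \eqref{eq:Wu},
\begin{align}
Z&=\sum_{k=1}^mq_k\Big\{[\pi_k(x)-\pi_k(v)][\psi_k(y)-\psi_k(x)]
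-[(\pi_k\psi_k)(x)-(\pi_k\psi_k)(v)][h_k(y)-h_k(x)]\Big\}\nonumber\\
&\le\frac{32}{49}\sum_{k=1}^mq_k|x-v|_{p_k}|y-x|_{p_k}
\le\sum_{k=0}^mq_k\Big[|x-v|_{p_k}^2+\frac14|y-x|_{p_k}^2\Big].\label{eq:Z}
\end{align}
Therefore
\begin{align}
W_x(y)&=[W_v(y)-W_v(x)]+W_x(x)+Z\nonumber\\
&\overset{(a)}{\le}-\sum_{k=0}^mq_k[v]\,|y-x|_{p_k}^2+\Phi-\sum_{k=0}^mq_k|x-v|_{p_k}^2-h_0(x)+Z\nonumber\\
&\overset{(b)}{\le}\Phi-h_0(x)-\frac12\sum_{k=0}^mq_k[x]\,|y-x|_{p_k}^2,\label{eq:half}
\end{align}
where (a) uses \eqref{eq:diag} and Lemma~\ref{lm:growth} for $-W_v$ and $-W$; and (b) uses \eqref{eq:Z} and $q_k[v]-\frac14q_k\ge\frac{23}{36}q_k\ge\frac12q_k[x]$.

It remains to account for the move of the anchor and the extra factor in the prices. Let $\xi=x-c$, and let $\psi_k^+$ be the function \eqref{eq:psi} with the new anchor. By \eqref{eq:bracket},
\begin{align}
\psi_k^+(y)-\psi_k(y)&=\big|y-x+(1-\tfrac1\tau)\xi\big|_{p_k}^2-|y-x+\xi|_{p_k}^2\nonumber\\
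&\le\frac2\tau|y-x|_{p_k}|\xi|_{p_k}-\Big(\frac2\tau-\frac1{\tau^2}\Big)|\xi|_{p_k}^2\nonumber\\
&\le\frac12|y-x|_{p_k}^2-\Big(\frac2\tau-\frac3{\tau^2}\Big)|\xi|_{p_k}^2
\le\frac12|y-x|_{p_k}^2-\frac1\tau|\xi|_{p_k}^2,\label{eq:anchor}
\end{align}
since $\tau\ge3$. The function \eqref{eq:W} of the new state is
\[
W^+(y)=W_x(y)+\sum_{k=0}^mq_k[x]\big(\psi_k^+(y)-\psi_k(y)\big)+\sum_{k=1}^mq_k[x]\frac{|\xi|_{p_k}^2}{2\tau}\psi_k^+(y).
\]
Substituting \eqref{eq:half}, \eqref{eq:anchor} and $\psi_k^+\le2$ gives $W^+(y)\le\Phi-h_0(x)-|\xi|_{p_0}^2/\tau$. Maximizing over $y$ completes the proof.
\end{proof}

Let $N=(8T-t_0)\tau$ be the number of iterations in the stage. For $k\ge0$, define
\[
S_k=\sum h_k(x),\qquad R_k=\frac1\tau\sum|x-c|_{p_k}^2 .
\]
Both sums run over these $N$ iterations. Each term uses the iterate $x$, the starting anchor $c$, and the data $h_k,p_k$ of its own iteration. Let $Q$ be the value of $\sum_{k\ge1}q_k$ at the end of the stage.

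\begin{Cor}\label{cor:sums}
We have $S_0-NF^*/\sigma+R_0+Q\le3$, and $S_k+R_k/3\le\ln(mQ)$ for all $k\ge1$.
\end{Cor}
\begin{proof}
At the start of the first iteration, $H=0$ and $\sum_{k\ge0}q_k\le2$, so $\Phi\le4$. Between phases the vectors $p_k$ can only grow. The brackets in \eqref{eq:psi} are nonnegative, so this cannot increase $\Phi$. By Lemma~\ref{lm:dpp}, the final value of $\Phi$ is at most $4-S_0-R_0$.

Convexity gives $\hat G_{k,t}\le G_k$. Thus $h_0(x^*)\le F^*/\sigma$ and $h_k(x^*)\le0$ for $k\ge1$ in every iteration, and the final $H$ satisfies $H(x^*)\le NF^*/\sigma$. Since $\psi_k\ge1$, the final value of $\Phi$ is at least $W(x^*)\ge1+Q-NF^*/\sigma$. This proves the first claim.

For the second, note that $-\ln(1-h)\ge h$ for $h<1$ and $\ln(1+a/2)\ge a/3$ for $a\in[0,1]$. Hence each iteration changes $\ln(mq_k)$ by at least $h_k(x)+|x-c|_{p_k}^2/(3\tau)$. The initial value of $\ln(mq_k)$ is $0$ and its final value is at most $\ln(mQ)$.
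\end{proof}

\section{Convergence Time Analysis of Algorithm~\ref{alg:main}}

This section first shows that $R_k$ pays for the linearization error of $G_k$ within a stage, and then combines the stages.

\subsection{Progress in One Stage}

\begin{Lem}\label{lm:stage}
In stage $j$, for every $k\ge0$,
\[
8G_k(x^{(j)})\le\frac{t_0}T\,G_k(x^{(j-1)})+\delta\Big(S_k+\frac{R_k}3+\frac1{48}\Big).
\]
\end{Lem}
\begin{proof}
By convexity of $g_k$,
\[
g_k(\bar x_t)\le g_k(z_t)+\nabla g_k(\bar x_t)\tran(\bar x_t-z_t)
=g_k(z_t)+\nabla g_k(z_t)\tran(\bar x_t-z_t)+e_{k,t}/t^2 .
\]
Thus $G_k(\bar x_t)\le\hat G_{k,t}(\bar x_t)+e_{k,t}/t^2$. Since $\hat G_{k,t}$ is convex, $\hat G_{k,t}\le G_k$, $e_{k,t}\ge0$ and $t\ge T$, we get
\begin{equation}\label{eq:tele}
tG_k(\bar x_t)\le(t-1)G_k(\bar x_{t-1})+\hat G_{k,t}(x_t)+e_{k,t}/T .
\end{equation}
Jensen's inequality within each phase gives
\begin{equation}\label{eq:jensen}
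\sum_t\hat G_{k,t}(x_t)\le\frac\sigma\tau S_k=\delta TS_k .
\end{equation}

Let $\xi^1,\dots,\xi^\tau$ be the vectors $x-c$ in the iterations of phase $t$. The $s$th iterate equals $c_t+\xi^s+\frac1\tau\sum_{s'<s}\xi^{s'}$. Averaging over $s$ gives $\Delta_t=\frac1\tau\sum_s(2-\frac s\tau)\xi^s$, so
\[
|\Delta_t|_{p_k}^2\le\Big(\frac2\tau\sum_s|\xi^s|_{p_k}\Big)^2\le\frac4\tau\sum_s|\xi^s|_{p_k}^2 .
\]
Before step 4 of the phase, $w_k\le4\Gamma p_k$ coordinatewise. Parts 1 and 2 of Lemma~\ref{lm:weights} therefore give
\begin{equation}\label{eq:esum}
\sum_te_{k,t}\le256\,\Gamma R_k+16\,\Gamma=\delta T^2\Big(\frac{R_k}3+\frac1{48}\Big).
\end{equation}
Sum \eqref{eq:tele} over $t=t_0+1,\dots,8T$, substitute \eqref{eq:jensen} and \eqref{eq:esum}, and divide by $T$.
\end{proof}

\subsection{Objective Value and Constraint Violations}

For $m\ge1$, define
\[
\Lambda_j=\min\Big\{\|\lambda^*\|_1,\ \frac{F^*-\min_{\X}F}{\delta_j}\Big\},\qquad
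\ell_j=1+\ln\big(m(1+\Lambda_j)\big).
\]
Here $\lambda^*$ is any Lagrange multiplier vector, and $\|\lambda^*\|_1=\infty$ if there is none.

\begin{Thm}\label{thm:main}
Consider program \eqref{eq:obj}--\eqref{eq:box} under Assumptions~\ref{as:basic} and~\ref{as:hess}. For $j\ge0$, let $T=2^j$, so that
\[
\delta_j=768\Big(\frac{2L}{T^2}+\frac{28M}{T^{1+\nu}}\Big).
\]
The output $x^{(j)}\in\X$ of Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item $F(x^{(j)})\le F^*+\delta_j$.
\item $G_k(x^{(j)})\le\ell_j\delta_j$ for all $k\in\{1,\dots,m\}$.
\item It is computed with at most $32T$ gradient evaluations and at most $48T+256\rho/\delta_j$ iterations in total.
\end{enumerate}
\end{Thm}
\begin{proof}
Note that $2\delta_j\le\delta_{j-1}\le4\delta_j$ for $j\ge1$.
\begin{enumerate}
\item Let $E_j=F(x^{(j)})-F^*$. Apply Lemma~\ref{lm:stage} with $k=0$, subtract $(8-t_0/T)F^*=\delta_jNF^*/\sigma$ from both sides, and use Corollary~\ref{cor:sums}. This gives
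\[
8E_j+\delta_jQ\le\frac{t_0}TE_{j-1}+4\delta_j .
\]
The first term on the right is zero if $j=0$. If $j\ge1$ and $E_{j-1}\le\delta_{j-1}$, it is at most $4\delta_j$. In both cases
\begin{equation}\label{eq:EQ}
8E_j+\delta_jQ\le8\delta_j .
\end{equation}
Since $Q\ge0$, part 1 and \eqref{eq:EQ} hold for all $j$ by induction.

\item Let $V_j=\max\{0,G_1(x^{(j)}),\dots,G_m(x^{(j)})\}/\delta_j$. We have $-E_j\le F^*-\min_\X F$. If $\lambda^*$ exists, we also have $-E_j\le\|\lambda^*\|_1V_j\delta_j$. Thus $-E_j/\delta_j\le\Lambda_j\max\{1,V_j\}$, and \eqref{eq:EQ} yields
\[
Q\le8(1+\Lambda_j)(1+V_j).
\]
We prove $V_j\le\ell_j$ by induction, with the convention $V_{-1}=0$. If $V_j=0$ there is nothing to prove. Otherwise
\[
8V_j\overset{(a)}{\le}4V_{j-1}+\ln(mQ)+\frac1{48}
\overset{(b)}{\le}4V_{j-1}+\ell_j+2+V_j
\overset{(c)}{\le}7\ell_j+V_j,
\]
where (a) uses Lemma~\ref{lm:stage} and Corollary~\ref{cor:sums}; (b) uses the bound on $Q$ and $\ln(1+V_j)\le V_j$; and (c) uses the induction hypothesis and the fact that $\ell_j$ is non-decreasing in $j$ and at least $1$. Hence $V_j\le\ell_j$.

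\item Stage $j'$ has at most $8\cdot2^{j'}$ phases. Each makes two gradient evaluations and at most $3+16\rho/(2^{j'}\delta_{j'})$ iterations. Now use $\sum_{j'\le j}2^{j'}\le2T$ and $\sum_{j'\le j}1/\delta_{j'}\le2/\delta_j$.\qedhere
\end{enumerate}
\end{proof}

\begin{Cor}\label{cor:time}
Suppose in addition that $\lambda^*$ exists and $0<\epsilon\le L$, and let $\ell$ be as in \eqref{eq:main}. Algorithm~\ref{alg:main} finds an $\epsilon$-approximate solution with the number of gradient evaluations in \eqref{eq:main}. The number of iterations is bounded by \eqref{eq:main} plus $O(\rho\ell/\epsilon)$.
\end{Cor}
\begin{proof}
Take the first $j$ with $\delta_j\le\epsilon/\ell$. By parts 1 and 2 of Theorem~\ref{thm:main}, $x^{(j)}$ is $\epsilon$-approximate. Since $\delta_0>L$, we have $j\ge1$, and so $\delta_j>\epsilon/(4\ell)$. One of the two terms of $\delta_j$ then exceeds $\epsilon/(8\ell)$, which bounds $T$ by \eqref{eq:main}. Part 3 gives both counts.
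\end{proof}

\subsection{Convex Polynomial Programs}

\begin{Cor}\label{cor:poly}
Let $m\ge1$ and $0<\epsilon\le1$. Suppose $G_0,\dots,G_m$ are polynomials of degree at most $d$, where $d\ge1$, that are convex on $\X$ and satisfy $|G_k|\le1$ there. If the program is feasible, Algorithm~\ref{alg:main} finds an $\epsilon$-approximate solution with
\[
O\Big(d^3\sqrt{\ln(2m/\epsilon)/\epsilon}\Big)\text{ gradient evaluations and }
O\big(d^4\ln(2m/\epsilon)/\epsilon\big)\text{ iterations}.
\]
\end{Cor}
\begin{proof}
Markov's inequality for real normed spaces \cite{Sar} states that if a polynomial of degree at most $d$ is bounded in absolute value by $1$ on the unit ball, then its derivative has dual norm at most $d^2$ there. Hence $\|\nabla P\|_1\le2d^2\max_\X|P|$ on $\X$ for every polynomial $P$ of degree at most $d$. Applying this repeatedly to directional derivatives shows that both assumptions hold with $\tilde g_k=0$, $\beta=2d^2$, $L=4d^4$, $M=8d^6$ and $\nu=1$.

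Now repeat the proof of Corollary~\ref{cor:time} with $\ell=10\ln(2m/\epsilon)$. At the chosen stage, $\Lambda_j\le2/\delta_j\le8\ell/\epsilon$. Thus $\ell_j\le1+\ln(9m\ell/\epsilon)\le\ell$, and no multiplier vector is needed.
\end{proof}

\section{Optimality of the Number of Gradient Evaluations}

Algorithm~\ref{alg:main} may be run either with the given pair $(\nu,M)$ or with $(0,2L)$. By Theorem~\ref{thm:main}, the better choice has error of order
\begin{equation}\label{eq:rate}
\frac L{J^2}+\min\Big\{\frac LJ,\frac M{J^{1+\nu}}\Big\}
\end{equation}
after $O(J)$ gradient evaluations, apart from the factor $\ell_j$. The next theorem shows that \eqref{eq:rate} is optimal up to logarithmic factors, already for $m=0$ and $\tilde g_0=0$. It adapts Nesterov's quadratic \cite{Nes04} and the smoothed maximum of \cite{GN,CGM}. A proof is included because $L$ and $M$ have to be controlled together on the box.

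\begin{Thm}\label{thm:lower}
Let $L,M,\nu$ be as in Assumptions~\ref{as:basic} and~\ref{as:hess}. Let $J\ge2$, $n\ge2J^2$ and $\kappa=8J(2+\ln J)$. Consider a deterministic method that makes $J-1$ gradient evaluations and outputs $\hat x\in\X$. For each bound below, there is a convex objective $F=g_0$ that satisfies both assumptions and for which the bound holds.
\begin{enumerate}
\item $F(\hat x)-F^*\ge L/(64J^2)$.
\item $F(\hat x)-F^*\ge\min\{L/(48\kappa),\,M/(96\kappa^{1+\nu})\}$, even if the evaluations also return Hessians.
\end{enumerate}
\end{Thm}
\begin{proof}
Denote the query points by $x^1,\dots,x^{J-1}$ and put $x^J=\hat x$. In both parts the $j$th piece of $F$ is chosen after $x^j$ is known, and the answer at $x^j$ does not depend on later pieces.
\begin{enumerate}
\item Fix $J$ disjoint blocks of $2J$ coordinates. Consider the polytope of vectors that are supported on block $j$, have entries in $[-1,1]$, and are orthogonal to $x^1,\dots,x^j$. Each of its vertices has at least $J$ entries equal to $\pm1$. Scaling one down gives a vector $v_j$ in the polytope with $\|v_j\|_2^2=J$. Let $u_0\equiv\frac12$, $u_j(x)=v_j\tran x/J$, and
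\[
F(x)=\frac L{16J}\sum_{j=1}^J\big(u_{j-1}(x)-u_j(x)\big)^2 .
\]
Since $u_l(x^j)=0$ for $l\ge j$, the value and gradient at $x^j$ depend only on $v_1,\dots,v_j$. Since $|u_j(h)|\le\sqrt2\|h\|_\infty$ for $j\ge1$, the constant Hessian has norm at most $\frac L{16J}\cdot2J\cdot8=L$. The point $\frac12\sum_jv_j$ lies in $\X$ and has value $0$. At $\hat x$, the $J$ differences add up to $\frac12$, so $F(\hat x)\ge\frac L{16J}\cdot\frac1{4J}$.

\item Let $\mu=1/(4J)$ and $p=4+2\ln J$, so that $\kappa=p/\mu$. For $u\in\mathbb R^J$, define the convex function
\[
S(u)=\min_{s\in\mathbb R}\Big\{s+\sum_{j=1}^J\chi(u_j-s)\Big\},\qquad
\chi(r)=\frac\mu p\max\{0,1+r/\mu\}^p .
\]
With $y_j=\max\{0,1+(u_j-s)/\mu\}$, the minimizer $s$ is the unique solution of $\sum_jy_j^{p-1}=1$. Thus $y_j\le1$ and $s\ge\max_ju_j$. Comparing with the choice $s=\max_ju_j+\mu$ gives
\[
\max_ju_j\le S(u)\le\max_ju_j+\mu .
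\]

By the implicit function theorem, $s$ is a $C^2$ function of $u$. Since $\partial_jS=\chi'(u_j-s)$, the function $S$ is $C^3$. Write $\chi_j''$ and $\chi_j'''$ for the derivatives of $\chi$ at $u_j-s$. For a direction $h$, let $\tilde h_j=h_j-\sum_l\chi_l''h_l/\sum_l\chi_l''$, which is the derivative of $u_j-s$ along $h$. Using $\sum_j\chi_j''\tilde h_j=0$, differentiation gives
\[
\nabla^2S[h,h']=\sum_j\chi_j''\,\tilde h_j\tilde h_j',\qquad
\nabla^3S[h,h',h'']=\sum_j\chi_j'''\,\tilde h_j\tilde h_j'\tilde h_j''.
\]
By H\"older's inequality, $\sum_jy_j^{p-2}\le\sum_jy_j^{p-3}\le J^{2/(p-1)}\le3$. Hence $\sum_j\chi_j''\le3\kappa$ and $\sum_j\chi_j'''\le3\kappa^2$. Since $\|\tilde h\|_\infty\le2\|h\|_\infty$, we obtain $\|\nabla^2S\|\le12\kappa$ and
\[
\|\nabla^2S(u)-\nabla^2S(u')\|\le24\kappa\min\{1,\kappa\|u-u'\|_\infty\}\le24\kappa^{1+\nu}\|u-u'\|_\infty^\nu .
\]

Once $x^j$ is known, let $i_j$ maximize $|x_i^j|$ over the coordinates not yet chosen, and pick $\omega_j\in\{\pm1\}$ with $\omega_jx_{i_j}^j\ge0$. Set
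\[
u_j(x)=\omega_jx_{i_j}-j\mu,\qquad F(x)=a\,S(u(x)),\qquad
a=\min\Big\{\frac L{12\kappa},\frac M{24\kappa^{1+\nu}}\Big\}.
\]
This $F$ satisfies both assumptions. For $l>j$ we have $u_l(x^j)\le u_j(x^j)-\mu$, so $y_l=0$ at $x^j$. Hence the value, gradient and Hessian at $x^j$ are determined by the first $j$ pieces. Finally, $F(\hat x)\ge a\,u_J(x^J)\ge-a/4$, whereas a point of $\X$ with $x_{i_j}=-\omega_j/2$ for all $j$ has value at most $-a/2$. The error is therefore at least $a/4$.\qedhere
\end{enumerate}
\end{proof}

The function in part 1 is quadratic, so smoothness of still higher order cannot take a deterministic first-order method beyond the rate $1/J^2$. Part 2 shows that when $M$ is at least of the order of $L$, access to Hessians improves \eqref{eq:rate} by at most logarithmic factors.

\section{Conclusion}

Constrained composite convex programs over a box can be solved by a parallel primal-dual method whose convergence time does not depend on the number of variables. With Lipschitz gradients it needs $O(1/\epsilon)$ iterations. With Lipschitz Hessians, all measured in the maximum norm, it needs only $O(1/\sqrt\epsilon)$ gradient evaluations. The number of constraints and the Lagrange multipliers enter through a logarithm. Among deterministic methods in high dimension, the number of gradient evaluations is optimal up to logarithmic factors for every H\"older exponent. No lower bound on the number of coordinatewise iterations is claimed, and the numerical constants have not been optimized.

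\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu, \emph{First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems}, arXiv:2010.02282, 2020.
\end{thebibliography}

\end{document}
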